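# Sharp Thresholds for Best-Fit Extensions in Post Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best-fit extension problem for weighted samples is analyzed for the Post classes $F_8^\mu$ and $F_7^\mu$, in which any $\mu$ true vectors share a unit component. The reliability $\mu$ is assumed to be high: the number of variables is at most $b^\mu$ for a fixed $b>1$. It is shown that a fraction $1/b$ of the optimal accuracy can be obtained in polynomial time, and that any larger constant fraction is NP-hard to obtain. The learner is then allowed to return a rule of a fixed lower reliability $\nu$. For the monotone classes $F_7$, the optimal error can be matched within every factor $1+\varepsilon$ in randomized polynomial time if $b<\nu/(\nu-1)$, while some such factor is NP-hard if $b>\nu/(\nu-1)$. For the classes $F_8$, assuming the Unique Games Conjecture, the threshold is $2$ when $\nu=2$ and the golden ratio when $\nu=3$.

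## 1 Introduction

A set of labeled examples may admit no consistent rule in a prescribed class of Boolean functions. The best-fit extension problem of Boros, Ibaraki and Makino [3] then asks for a rule in the class that minimizes the weight of the misclassified examples.

Shmulevich and Gabbouj [18] proposed learning in the Post classes $F_8^\mu$ and $F_7^\mu$, with $\mu$ serving as a degree of reliability. They proved that consistency is decidable in polynomial time for fixed $\mu$ and for $\mu=\infty$, and is co-NP-complete when $\mu$ belongs to the input. They left open the best-fit problem, particularly for high values of $\mu$, where there are fewer rules to choose from.

The closest subsequent work is that of ten Cate [4, Theorem 1.3]. For fixed $\mu$, best-fit is NP-hard, the error can be approximated within a factor $\mu$, and this factor is optimal under the Unique Games Conjecture [10]. For $\mu=\infty$, the problem is solvable in polynomial time. Thus the problem becomes harder as $\mu$ grows, yet is easy in the limit. The two regimes differ in how $\mu$ compares with the number $n$ of variables.

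In this paper, we study the transition by fixing $b>1$ and considering inputs with $n\le b^\mu$. We first show that the best rule of infinite reliability achieves a fraction $1/b$ of the optimal accuracy, and that improving this constant is NP-hard. We then let the learner return a rule of fixed reliability $\nu$, while still comparing its error with that of the best rule of reliability $\mu$. The results are as follows.

| Class | Every error ratio $1+\varepsilon$ in randomized polynomial time | Some error ratio $1+\varepsilon$ is NP-hard |
|---|---|---|
| $F_7$ | $b<\nu/(\nu-1)$ | $b>\nu/(\nu-1)$ |
| $F_8$ | $b<2$ and $(\nu-2)\,b\,(b-1)<1$ | $b^{\nu-2}(b-1)>1$, assuming the Unique Games Conjecture |

The conditions for $F_8$ meet at $b=2$ for $\nu=2$ and at $b=(1+\sqrt5)/2$ for $\nu=3$. We also show that the error ratio $R=b^\nu$ is always attainable in randomized polynomial time, whereas $R/\mathrm e-3$ is NP-hard for fixed $R>4\mathrm e$ and all large $\nu$.

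Section 2 gives the definitions and the known results that we use. Section 3 interprets the problem in terms of noisy diagnoses. Section 4 contains the theorems and their proofs.

## 2 Definitions and notation

Let $E^n=\{0,1\}^n$, ordered componentwise by $\preceq$, and let $[n]=\{1,\dots,n\}$. For $U\subseteq E^n$, put
$$N(U)=\{i\in[n] : v_i=1\text{ for all }v\in U\}.$$

**Definition 1** *A set $U$ is a* conflict *if $N(U)=\emptyset$. A set is $\mu$-*reliable *if it contains no conflict of size at most $\mu$. For $2\le\mu\le\infty$, the class $F_8^\mu$ consists of the functions whose sets of true vectors are $\mu$-reliable, and $F_7^\mu$ consists of its monotone members.*

The dual classes are $F_4^\mu$ and $F_3^\mu$. All our results transfer to them by complementing vectors and labels.

A *sample* consists of disjoint sets $T,F\subseteq E^n$ of positive and negative examples, with positive rational weights $w$. The weight of the examples misclassified by $f$ is denoted by $\mathrm{err}(f)$, and its minimum over $F_j^\mu$ by $\mathrm{opt}_j^\mu$. When the total weight is 1, the *accuracy* of $f$ is $1-\mathrm{err}(f)$.

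A $\mu$-reliable set $J\subseteq T$ *generates* a rule in $F_8^\mu$, namely its indicator, and a rule in $F_7^\mu$, namely the indicator of its upward closure. Optimal rules can be taken in this form. In particular, if $F=\emptyset$, then $\mathrm{opt}_7^\mu=\mathrm{opt}_8^\mu$, and we omit the subscript.

**Definition 2** *Fix $b>1$, an integer $\nu\ge2$ and $j\in\{7,8\}$. An input to $\mathrm{FIT}_j(b,\nu)$ is a sample together with an integer $\mu\ge\nu$ such that $n\le b^\mu$.*

- *A ratio $\rho$ is* attainable *if a randomized polynomial-time algorithm always returns a rule $f\in F_j^\nu$, and $\mathrm{err}(f)\le\rho\cdot\mathrm{opt}_j^\mu$ with probability at least $1/2$.*
- *A ratio $\rho$ is* NP-hard *if, given also a number $t$, it is NP-hard to distinguish $\mathrm{opt}_j^\mu\le t$ from $\mathrm{opt}_j^\nu>\rho t$.*

The degree of the polynomial may depend on $b$, $\nu$ and $\rho$. An NP-hard ratio is not attainable unless NP = RP. Since $F_j^\mu\subseteq F_j^\nu$, our lower bounds also apply when the output must lie in $F_j^\mu$ itself.

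We use three known hardness results.

**Label Cover** [1], [6], [17]. An instance is a biregular bipartite graph on $X\cup Y$, with label sets $A$ for $X$ and $B$ for $Y$, and a map $\pi_{xy}:A\to B$ for each edge. A labeling $\lambda$ satisfies the edge $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$. For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can be. This holds with $|A|$, $|B|$ and the degrees bounded in terms of $\delta$.

**Hypergraph Vertex Cover** [5]. For $k\ge3$ and $1<c<k-1$, it is NP-hard to distinguish $k$-uniform hypergraphs with a vertex cover of size at most a given $t$ from those with no cover of size at most $ct$.

**Min-UnCut** [11], [13]. Assume the Unique Games Conjecture. For every $K>1$ there is an $\eta>0$ for which the following is NP-hard: given a graph of total edge weight 1, distinguish whether some bipartition leaves weight at most $\eta$ uncut, or every bipartition leaves more than $K\eta$ uncut.

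A proof of the conjecture has recently been announced [16]. We keep it as an explicit hypothesis in the one place where it is used, Theorem 8(ii).

## 3 Post classes and noisy diagnoses

In the medical application of [18], the positive examples are malignant cases, and the coordinates record attribute values. A single mislabeled case can create a conflict, so a practical learner must decide which records to disregard. Suppose the underlying rule is believed to have reliability $\mu$, while the user insists only on reliability $\nu$. Definition 2 asks whether this slack makes the decision tractable. Our results concern arbitrary binary samples in the worst case.

For example, let $\nu=3$ and $\mu\ge c\log_2 n$. Nearly optimal error is attainable in $F_8$ when $c>1.440\ldots$, but in $F_7$ the threshold is $c=1.709\ldots$. Thus monotonicity, which does not affect the complexity of consistency in [18], does affect that of best-fit.

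The constants have a simple origin. Put $\theta\approx1/b$. We will see that, on a suitable set of coordinates, any $k\le\nu$ cases accepted by an optimal rule share at least a fraction $\theta^k$ of those coordinates. Cases of density below $\theta$ can therefore be discarded. If $\nu(1-\theta)<1$, no conflict of size at most $\nu$ survives. If $\nu=3$ and only $1-\theta<\theta^2$ holds, conflicts may survive. However, the optimal rule accepts at most one member of each, and in $F_8$ this is enough for an algorithm.

The lower bounds use the same density condition, in the following form.

**Definition 3** *A family $I$ of events is $\theta$-*thick *if $\Pr[\bigcap_{P\in U}P]\ge\theta^{|U|}$ for every $U\subseteq I$.*

## 4 Best-fit extensions in $F_8$, $F_7$, $F_4$, and $F_3$

We begin with one lemma for the algorithms and one for the lower bounds.

For the algorithms, fix a rational $0<\theta<1/b$. Given a nonempty $C\subseteq[n]$, let $d_C(U)=|N(U)\cap C|/|C|$, and call $U$ *thin* in $C$ if $d_C(U)<\theta^{|U|}$. In the analysis, $f^*$ denotes a fixed optimal rule in $F_j^\mu$, and $I$ the set of positive examples that it accepts. The first lemma adapts the shrinking argument for greedy set cover [12] to the situation in which $I$ is unknown.

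**Lemma 4** *Suppose that a polynomial-time procedure, given $C$, computes a rule $f_C\in F_j^\nu$ and draws a random set $U\subseteq T$ with $|U|\le\nu$. Suppose that, for some constant $\gamma>0$, whenever $\mathrm{err}(f_C)>\rho\cdot\mathrm{opt}_j^\mu$, the set $U$ is thin in $C$ and contained in $I$ with probability at least $\gamma$. Then $\rho$ is attainable for $\mathrm{FIT}_j(b,\nu)$.*

**Proof.** Since $b\theta<1$, we have $n\theta^{\mu-\nu}\le1$ unless $\mu$ is bounded by a constant. In that case $n$ is also bounded, and exhaustive search applies.

Otherwise, start with $C=[n]$. In each step, call the procedure, record $f_C$, and replace $C$ by $C\cap N(U)$. Stop when $C$ is empty or after $r=\lfloor\log_{1/\theta}n\rfloor+1$ steps. Call a step *lucky* if its set $U$ is thin in the current $C$ and contained in $I$.

We claim that, as long as all steps are lucky, $C$ is nonempty and the total size $s$ of the drawn sets is at most $\mu-\nu$. This is true initially. After one more lucky step, the total size $s'$ is at most $\mu$, so the new $C$ is nonempty because $I$ is $\mu$-reliable. Thinness gives $1\le|C|<n\theta^{s'}$, whence $s'<\mu-\nu$.

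Thin sets are nonempty, so the inequality $1<n\theta^{s'}$ also shows that the $r$ steps cannot all be lucky. Until a rule with error at most $\rho\cdot\mathrm{opt}_j^\mu$ is recorded, each step is lucky with conditional probability at least $\gamma$. Hence such a rule is recorded with probability at least $\gamma^r$, which is inverse polynomial in $n$. Repeat the run $\lceil\gamma^{-r}\rceil$ times and return the best rule recorded. ■

For the lower bounds, we describe examples as events. The next lemma turns them into vectors, using the hashing and greedy method of Naor, Schulman and Srinivasan [14].

**Lemma 5** *Fix $b$, $\nu$, a rational $\theta$ with $1/b<\theta<1$, an integer $r$ and a finite set $\Sigma$. Let $\xi_1,\dots,\xi_M$ be independent and uniform on $\Sigma$. Given a list of events, each depending on at most $r$ of these variables, one can compute in deterministic polynomial time integers $\mu\ge\nu$ and $n\le b^\mu$, and a vector $v(P)\in E^n$ for each event $P$, such that:*

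*(a) events with empty intersection give a conflict;*

*(b) every $\theta$-thick family gives a $\mu$-reliable set;*

*(c) $v(P)\preceq v(P')$ if and only if $P\subseteq P'$.*

**Proof.** Adding unused variables, assume that $M$ is large, and put $\mu=\lceil2\ln\ln M/\ln(b\theta)\rceil$. A *test* is a conjunction of at most $\mu$ predicates, each on at most $r$ variables, that holds with probability at least $\theta^\mu$. We construct $n\le b^\mu$ assignments such that every test is satisfied by one of them.

A test involves at most $r\mu$ variables, and the difference of two of their indices has at most $\log_2M$ prime divisors. Hence one of the first $\lceil(r\mu)^2\log_2M\rceil$ primes $p$ keeps these indices distinct modulo $p$. Identifying variables with congruent indices turns the test into a test on $\Sigma^p$ with the same probability.

For each of these primes, the number of tests on $\Sigma^p$ is at most
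$$Z=\bigl(2^{|\Sigma|^r}p^r\bigr)^\mu=\exp\bigl(O((\ln\ln M)^2)\bigr).$$
We can list them and compute their conditional probabilities by enumerating at most $|\Sigma|^{r\mu}$ assignments each. By the method of conditional expectations, we repeatedly find a point satisfying at least a fraction $\theta^\mu$ of the remaining tests. After at most $\theta^{-\mu}\ln Z+1$ points, none remains. Extend the points periodically to $\Sigma^M$. Over all the primes, their number is
$$n\le\theta^{-\mu}(\ln M)^2\le b^\mu.$$

Let $v(P)$ list the truth values of $P$ on these assignments. Then (a) is immediate. Any at most $\mu$ members of a thick family form a test, which gives (b). If $P\not\subseteq P'$, then $P\setminus P'$ has probability at least $|\Sigma|^{-2r}\ge\theta^\mu$ and is a test, which gives (c). ■

Variables with any fixed rational distributions can be simulated on a common alphabet $\Sigma$. If an event is listed several times as a positive example, its weights are added.

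We first determine the accuracy that can be guaranteed in $F_j^\mu$ itself. The reduction uses the long code [2] in a biased form, as in [5].

**Theorem 6** *Let $b>1$, and consider samples of total weight 1 with $n\le b^\mu$.*

*(i) For $j=7,8$, a rule in $F_j^\infty$ of accuracy at least $(1-\mathrm{opt}_j^\mu)/b$ can be found in polynomial time.*

*(ii) For every $0<\varepsilon<(1-1/b)/2$ there is a constant $\nu$ such that it is NP-hard to distinguish $\mathrm{opt}^\mu\le\varepsilon$ from $\mathrm{opt}^\nu\ge1-1/b-\varepsilon$, on inputs with $F=\emptyset$ and $\mu\ge\nu$.*

**Proof.** (i) If $I\neq\emptyset$, let $p_i$ be the fraction of its weight carried by vectors with $v_i=1$. Any $\mu$ independent draws from $I$ share a unit component, so $\sum_ip_i^\mu\ge1$, and some $p_i\ge n^{-1/\mu}\ge1/b$. If $I=\emptyset$, take any $i$. The rule $f^*\wedge x_i$ lies in $F_j^\infty$ and has the required accuracy. An optimal rule in $F_j^\infty$ is computable in polynomial time [4].

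(ii) Put $\varepsilon'=\varepsilon/3$. Choose rationals with $1/b<\theta<\alpha<1/b+\varepsilon'$ and an integer $q\ge1/\varepsilon$. Let $D=q/\varepsilon'^2$, and take a Label Cover instance with $\delta<\varepsilon'/D^2$. Let $\Delta$ bound the number of vertices that share a neighbor with a given $x\in X$, including $x$ itself. Choose an integer $k$ with $\theta^k\le|A|^{-\Delta}$, and an integer $L\ge k/(\alpha-\theta)$ with $\alpha L$ integral.

For each $x\in X$, take independently a uniform label $h_x\in A$ and a uniform subset $Z_x\subseteq[L]$ of size $\alpha L$. Let $H_x$ be the event that $\pi_{xy}(h_x)=\pi_{x'y}(h_{x'})$ whenever $xy$ and $x'y$ are edges. For every $z:A\to\{0,\dots,q-1\}$ and $t\in[L]$, introduce the positive example
$$P_{x,z,t}=\{t\in Z_x\}\cup\bigl(H_x\cap\{z(h_x)\ne0\}\bigr).$$
Give all examples equal weight, put $\nu=2Lq^{|A|}$, and apply Lemma 5.

Suppose that $\lambda$ satisfies all edges. The examples with $z(\lambda(x))\ne0$ have weight $1-1/q$, and we show that they are $\theta$-thick. Consider a subfamily with $k_x$ members at $x$.

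- If $k_x\ge k$, require $h_{x'}=\lambda(x')$ for every $x'$ sharing a neighbor with $x$. This has probability at least $|A|^{-\Delta}\ge\theta^{k_x}$.
- If $k_x<k$, require the indices $t$ of these members to lie in $Z_x$. This has probability at least $(\alpha-k/L)^{k_x}\ge\theta^{k_x}$.

Requirements that involve the same variable prescribe the same value for it. Their joint probability is therefore at least $\prod_x\theta^{k_x}$, and together they imply every event of the subfamily. Thus $\mathrm{opt}^\mu\le\varepsilon$.

Conversely, let $f\in F_8^\nu$ have accuracy greater than $\alpha+2\varepsilon'$. Call $x$ *rich* if $f$ accepts more than a fraction $\alpha+\varepsilon'$ of its examples. At least a fraction $\varepsilon'$ of $X$ is rich. Let $\phi_x(z)$ be the fraction of indices $t$ for which $P_{x,z,t}$ is accepted, and put
$$\Lambda_x=\{a\in A:\ \mathbb E[\phi_x(z)\mid z(a)=0]\le\alpha\},$$
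where $z$ is uniform. The functions $\psi_a(z)=(q\,\mathbf 1[z(a)=0]-1)/\sqrt{q-1}$ are orthonormal. For rich $x$ and $a\in\Lambda_x$, we have $|\mathbb E[\phi_x\psi_a]|\ge\varepsilon'/\sqrt{q-1}$. Bessel's inequality gives $|\Lambda_x|\le D$.

Let $x,x'$ be rich neighbors of $y$, possibly equal. They have at most $\nu$ examples in total, so some outcome belongs to all the accepted ones. In this outcome, every accepted $P_{x,z,t}$ with $z(h_x)=0$ has $t\in Z_x$. Hence $h_x\in\Lambda_x$, and likewise $h_{x'}\in\Lambda_{x'}$. As $x$ is rich, some accepted example at $x$ has $t\notin Z_x$, so $H_x$ holds. Consequently $\pi_{xy}(\Lambda_x)$ meets $\pi_{x'y}(\Lambda_{x'})$.

Give each rich $x$ a random label from $\Lambda_x$. For each $y$ with a rich neighbor, fix one such neighbor $x'$ and give $y$ an independent random label from $\pi_{x'y}(\Lambda_{x'})$. The expected fraction of satisfied edges is at least $\varepsilon'/D^2>\delta$. On negative instances, every rule in $F_8^\nu$ therefore has accuracy at most $\alpha+2\varepsilon'<1/b+\varepsilon$. ■

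The constant $\nu$ in Theorem 6 is large. We next ask how small it must be for the optimal error to become attainable. For monotone rules, the threshold can be located for every $\nu$.

**Theorem 7** *Let $\nu\ge2$.*

*(i) If $b<\nu/(\nu-1)$, every ratio greater than 1 is attainable for $\mathrm{FIT}_7(b,\nu)$.*

*(ii) If $b>\nu/(\nu-1)$, some ratio greater than 1 is NP-hard for $\mathrm{FIT}_7(b,\nu)$.*

**Proof.** (i) Choose $1-1/\nu<\theta<1/b$ and $\varepsilon>0$. Given $C$, let $L=\{v\in T:d_C(\{v\})<\theta\}$. The set $T\setminus L$ is $\nu$-reliable, since $\nu(1-\theta)<1$.

As for monotone best-fit in [3], compute a minimum-weight vertex cover of the bipartite graph that joins $v\in T\setminus L$ to $u\in F$ when $v\preceq u$. Let $f_C$ be generated by the members of $T\setminus L$ outside the cover. It errs only on $L$ and on the cover. The errors of $f^*$ outside $L$ also form a cover, so
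$$\mathrm{err}(f_C)\le\mathrm{opt}_7^\mu+w(L\cap I).$$
Draw $v\in L$ with probability proportional to its weight, and let $U=\{v\}$. Here and below, take $U=\emptyset$ if there is nothing to draw from. If $\mathrm{err}(f_C)>(1+\varepsilon)\,\mathrm{opt}_7^\mu$, then $w(L\cap I)>\varepsilon\, w(L\setminus I)$. Lemma 4 applies with $\gamma=\varepsilon/(1+\varepsilon)$.

(ii) Choose a rational $\eta>0$ with $\theta=(1-\eta)(1-1/\nu)>1/b$. Take a Label Cover instance with $\delta<1/(2\nu^2)$, adding unused labels so that $|B|>\nu$. Let $\pi_{xx}$ denote the identity on $A$.

For each vertex $y\in X\cup Y$ and each $\nu$-element set $S$ of its labels, take a variable $\xi_{y,S}$ uniform on $S$. For each $(x,a)\in X\times A$, take an event $G_{x,a}$ of probability $1-\eta$. All of these are independent. In the spirit of [7], the pair $(x,a)$ represents the choice of label $a$ for $x$. Its *group* consists of the positive examples
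$$G_{x,a}\cap\{\xi_{y,S}\ne\pi_{xy}(a)\},$$
where $y$ is $x$ or a neighbor of $x$, and $S\ni\pi_{xy}(a)$. Each has weight 1. All groups have the same size $g\ge2$, which is bounded by a constant. Make $G_{x,a}$ a negative example of weight $g-1$, and apply Lemma 5. By part (c) of that lemma, each positive example lies strictly below the negative example of its own group, and below no other negative example.

A monotone rule that accepts any member of a group must accept the corresponding negative example. Its error on the group and that example is thus $g-1$ if it accepts the whole group, and at least $g$ otherwise. Put $W=g|A||X|$.

Suppose that $\lambda$ satisfies all edges, and take the groups $(x,\lambda(x))$. These forbid at most one value, namely $\lambda(y)$, for each variable $\xi_{y,S}$. Their union is therefore $\theta$-thick, and $\mathrm{opt}_7^\mu\le W-|X|$.

Conversely, suppose that $f\in F_7^\nu$ has error at most $W-|X|/2$. Then it accepts at least $|X|/2$ whole groups. For $y\in X\cup Y$, let $\Lambda_y$ consist of the labels $\pi_{xy}(a)$ arising from these groups. If $\Lambda_y$ contained a $\nu$-element set $S$, then $\nu$ accepted examples would forbid all values of $\xi_{y,S}$ and form a conflict. Hence $|\Lambda_y|<\nu$ for all $y$, and so $\Lambda_x\neq\emptyset$ for at least $|X|/(2\nu)$ vertices $x\in X$. Choosing labels at random from the nonempty lists satisfies an expected fraction at least $1/(2\nu^2)>\delta$ of the edges.

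On negative instances, therefore, $\mathrm{opt}_7^\nu>W-|X|/2$. Since $g|A|$ is bounded, the gap is a constant factor greater than 1. ■

Without monotonicity, the tractable range is strictly larger for every $\nu\ge3$. The algorithm below rounds a half-integral vertex cover in the manner of Hochbaum [9], with coordinates taking the place of color classes.

**Theorem 8** *Let $\nu\ge2$.*

*(i) If $b<2$ and $(\nu-2)\,b\,(b-1)<1$, every ratio greater than 1 is attainable for $\mathrm{FIT}_8(b,\nu)$.*

*(ii) Assume the Unique Games Conjecture. If $b^{\nu-2}(b-1)>1$, some ratio greater than 1 is NP-hard for $\mathrm{FIT}_8(b,\nu)$.*

*Under the conjecture, the threshold is thus $b=2$ for $\nu=2$ and $b=(1+\sqrt5)/2$ for $\nu=3$.*

**Proof.** (i) Choose $1/2<\theta<1/b$ with $(\nu-2)(1-\theta)<\theta^2$, and let $\varepsilon>0$. Given $C$, minimize $\sum_{v\in T}w_vy_v$ over $y\ge0$, subject to
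$$\sum_{v\in U}y_v\ge1\qquad\text{for every thin }U\subseteq T\text{ with }|U|\le2.$$
This is a vertex cover relaxation with some variables forced to 1. An optimal solution with values in $\{0,\frac12,1\}$ can be computed in polynomial time [15]. Let $V$ be its value. For $i\in C$, put
$$J_i=\{v:y_v=0\}\cup\{v:y_v=\tfrac12,\ v_i=1\}.$$

Suppose that $Q\subseteq J_i$ is a conflict of size at most $\nu$. No singleton of $Q$ is thin, so $|Q|\ge2$. For distinct $u,v\in Q$, every coordinate in $N(\{u,v\})$ is a zero of some other member. Hence
$$d_C(\{u,v\})\le(\nu-2)(1-\theta)<\theta^2,$$
which forces $y_u=y_v=\frac12$. Then all members of $Q$ have a 1 in coordinate $i$, a contradiction. So each $J_i$ is $\nu$-reliable.

For uniform $i\in C$, an example with $y_v=\frac12$ is omitted with probability at most $1-\theta<\frac12$. The best $J_i$ thus generates a rule $f_C$ of error at most $V$.

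An optimal dual solution $z$ satisfies $\sum_Uz_U=V$ and $\sum_{U\ni v}z_U\le w_v$. Consequently
$$\sum_{U\not\subseteq I}z_U\le w(T\setminus I)\le\mathrm{opt}_8^\mu.$$
Draw $U$ with probability proportional to $z_U$. If $V>(1+\varepsilon)\,\mathrm{opt}_8^\mu$, then $U$ is a thin subset of $I$ with probability at least $\varepsilon/(1+\varepsilon)$, and Lemma 4 applies.

(ii) Choose a rational $\beta\ge1/2$ with $\beta>1/b$ and $1-\beta\ge\beta^{\nu-1}$. For $\nu=2$, this means $\beta=1/2$. Choose an integer $\ell$ and a rational $\theta$ with $1/b<\theta\le\beta^{1+1/\ell}$. Take a Min-UnCut instance with $K=2\nu(\ell+2)+1$ and edge weights $\omega_e$.

For each vertex $p$, take a variable $\xi_p$ that equals $+1$ or $-1$ with probability $1-\beta$ each. The remaining probability is divided equally among $\nu-2$ symbols $*_1,\dots,*_{\nu-2}$, and we set $-*_h=*_h$. For each edge $e=(p,q)$, oriented arbitrarily, take $c_e$ uniform in $[\ell]$. All variables are independent. Define
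$$s_{e,t}=\begin{cases}\xi_p,&t\le c_e,\\-\xi_q,&t>c_e.\end{cases}$$
For $t=0,\dots,\ell+1$, the *slot* $(e,t)$ consists of the positive examples
$$P_{e,t}^\sigma=\{s_{e,t}\ne-\sigma,\ s_{e,t+1}\ne-\sigma\}\quad(\sigma=\pm1),\qquad G_{e,t}^h=\{s_{e,t}\ne*_h\}\quad(h\in[\nu-2]).$$
The former have weight $\omega_e$ and the latter $2\omega_e$. Apply Lemma 5. Observe that the events $P_{e,0}^\sigma=\{\xi_p\ne-\sigma\}$ and $P_{e,\ell+1}^\sigma=\{\xi_q\ne\sigma\}$ depend only on the endpoints.

Suppose that a bipartition $\chi$, with values $\pm1$, leaves weight at most $\eta$ uncut. In every slot of every cut edge $e=(p,q)$, keep $P_{e,t}^{\chi(p)}$ and all the $G_{e,t}^h$. The omitted weight is at most $t_0=(\ell+2)(1+2\nu\eta)$.

To prove that the kept family is thick, condition on all the $c_e$. A kept example becomes a single *demand*, of the form $\xi_u\ne-\chi(u)$ or $\xi_u\ne*_h$ for some vertex $u$. The only exception is $P_{e,t}^{\chi(p)}$ with $t=c_e$, which becomes two such demands.

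Consider $i$ distinct demands of the second form at one vertex, where $0\le i\le\nu-2$. Their joint probability is linear in $i$, and runs from $1$ to $2(1-\beta)\ge\beta^{\nu-2}$. With the demand of the first form added, it runs linearly from $\beta$ to $1-\beta\ge\beta^{\nu-1}$. By convexity of $i\mapsto\beta^i$ and independence between vertices, any $d$ demands hold together with probability at least $\beta^d$.

A subfamily $U$ contains at most $|U|/\ell$ exceptions in expectation. By Jensen's inequality, its intersection has probability at least $\beta^{|U|(1+1/\ell)}\ge\theta^{|U|}$. Thus $\mathrm{opt}^\mu\le t_0$.

Conversely, let $f\in F_8^\nu$. Put $\chi(p)=1$ if $f$ accepts $\{\xi_p\ne-1\}$, and $\chi(p)=-1$ otherwise. Each slot is a conflict of size at most $\nu$, so its error is at least $\omega_e$. Its error is at least $2\omega_e$ unless $f$ accepts all the $G_{e,t}^h$ and exactly one $P_{e,t}^{\sigma_t}$.

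Suppose that every slot of $e$ has error exactly $\omega_e$. The events $P_{e,t-1}^\sigma$, $P_{e,t}^{-\sigma}$ and the $G_{e,t}^h$ together forbid all values of $s_{e,t}$, so all the signs $\sigma_t$ are equal. The two end slots then give $\chi(p)=-\chi(q)$.

Hence $\mathrm{err}(f)$ is at least $\ell+2$ plus the weight left uncut by $\chi$. On negative instances, this exceeds $\ell+2+K\eta=t_0+\eta$. ■

Finally, we estimate the error ratio beyond these thresholds. The ratio $\nu$ follows from [4], because $\mathrm{opt}_j^\nu\le\mathrm{opt}_j^\mu$. When $b^\nu$ is fixed and $\nu$ is large, the correct order is instead $b^\nu$, which bounds $n^{\nu/\mu}$.

**Theorem 9** *Let $j\in\{7,8\}$.*

*(i) For all $b>1$ and $\nu\ge2$, every ratio greater than $b^{\nu-1}$ is attainable for $\mathrm{FIT}_j(b,\nu)$. In particular, $b^\nu$ is attainable.*

*(ii) For every $R>4\mathrm e$ and all sufficiently large $\nu$, the ratio $R/\mathrm e-3$ is NP-hard for $\mathrm{FIT}_j(R^{1/\nu},\nu)$.*

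**Proof.** (i) Let $\theta<1/b$, $\tau=\theta^{\nu-1}$ and $\varepsilon>0$. Given $C$ and a conflict $Q\subseteq T$ of size at most $\nu$, assign each $i\in C$ to a member of $Q$ that is zero at $i$. Let $p_{Q,v}$ be the fraction of $C$ assigned to $v$. Minimize $\sum_{v\in T\cup F}w_vy_v$ over $y\ge0$, subject to
$$\sum_{v\in Q}p_{Q,v}\,y_v\ge\tau\qquad\text{for all such }Q.$$
If $j=7$, add the constraints $y_v+y_u\ge1$ for $v\in T$ and $u\in F$ with $v\preceq u$. Let $y$ be an optimal solution, with value $V$.

For $t$ uniform in $(0,\tau]$, the set $\{v\in T:y_v<t\}$ is $\nu$-reliable, since every $Q$ has a member with $y_v\ge\tau$. The rule it generates rejects $v\in T$ only if $t\le y_v$, and accepts $u\in F$ only if $j=7$ and $t>1-y_u$. Its expected error is at most $V/\tau$. Let $f_C$ be the best of these polynomially many rules.

Let $z_Q$ and $z_{vu}$ form an optimal dual solution, so that $V=\tau\sum z_Q+\sum z_{vu}$. Summing the dual constraints over the examples misclassified by $f^*$ gives
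$$\mathrm{opt}_j^\mu\ge\sum_Qz_Q\sum_{v\in Q\setminus I}p_{Q,v}+\sum z_{vu}.$$
Each coordinate in $N(Q\cap I)\cap C$ is assigned to a member of $Q\setminus I$, so the inner sum is at least $d_C(Q\cap I)$. Since $|Q\cap I|\le\nu-1$, this is at least $\tau$ unless $Q\cap I$ is thin. Therefore
$$\mathrm{opt}_j^\mu\ge V-\tau\sum_{Q:\ Q\cap I\text{ thin}}z_Q.$$
If $V>(1+\varepsilon)\,\mathrm{opt}_j^\mu$, the last sum is at least a fraction $\varepsilon/(1+\varepsilon)$ of $\sum_Qz_Q$. Draw $Q$ with probability proportional to $z_Q$, and let $U$ be a uniformly random subset of $Q$. Lemma 4 applies with $\rho=(1+\varepsilon)/\tau$ and $\gamma=2^{-\nu}\varepsilon/(1+\varepsilon)$. This $\rho$ can be made arbitrarily close to $b^{\nu-1}$.

(ii) Put $b=R^{1/\nu}$ and
$$k=\lfloor R/\mathrm e\rfloor-1\ge3,\qquad s=\Bigl\lfloor\frac{\nu}{k\ln R}\Bigr\rfloor,\qquad a=\nu-ks.$$
As $\nu\to\infty$, we have $b^{-s}\to\mathrm e^{-1/k}<k/(k+1)$ and $b^{-a}\to\mathrm e/R\le1/(k+1)$. For large $\nu$, there is thus a rational $\theta>1/b$ with $\theta^s+\theta^a\le1$.

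Take a $k$-uniform hypergraph with $m$ vertices and minimum cover size $\kappa$, and let $L>s$ be a constant. Give each vertex $L$ *basic* events of probability $\theta$ and weight 1. For each hyperedge, and each set $Q$ consisting of $s$ basic events from each of its vertices, take $c_Q$ uniform in $[a]$. The basic events and the $c_Q$ are mutually independent. For $h\in[a]$, introduce the *guard*
$$G_{Q,h}=\{c_Q\ne h\}\cup\{\text{some event of }Q\text{ fails}\},$$
of weight $Lm$. All examples are positive. Apply Lemma 5.

Each $Q$ together with its guards is a conflict of size at most $\nu$. If a rule in $F_8^\nu$ accepts all guards, the vertices with fewer than $s$ accepted basic events therefore form a cover. Rejecting a guard costs $Lm$. In both cases the error is at least $(L-s)\kappa$.

Now keep all guards, and all basic events of the vertices outside a minimum cover. Consider a subfamily with $u$ basic events and with $i_Q$ guards of each $Q$, and condition on these $u$ events. Every $Q$ contains $s$ basic events of a cover vertex, so it holds entirely with conditional probability at most $\theta^s$. After averaging over $c_Q$, its guards contribute the factor $1-(i_Q/a)\,\mathbf 1[\text{all of }Q\text{ holds}]$.

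These factors are nonnegative decreasing functions of independent bits. By Harris's inequality [8], the intersection of the subfamily has probability at least
$$\theta^u\prod_Q\Bigl(1-\frac{i_Q}{a}\theta^s\Bigr)\ \ge\ \theta^u\prod_Q\Bigl(1-\frac{i_Q}{a}(1-\theta^a)\Bigr)\ \ge\ \theta^{\,u+\sum_Qi_Q},$$
where the last step uses convexity. The kept family is thus $\theta$-thick, and
$$(L-s)\kappa\le\mathrm{opt}^\nu\le\mathrm{opt}^\mu\le L\kappa.$$
Taking $L$ large and using [5], we find that every ratio between 1 and $k-1$ is NP-hard. Finally, $k-1>R/\mathrm e-3$. ■

## 5 Conclusion

We have studied best-fit extensions in Post classes whose reliability is at least logarithmic in the number of variables. When $n\le b^\mu$ and full reliability is required, rules that demand one common attribute already give the optimal constant guarantee $1/b$ on accuracy, unless P = NP. When a fixed lower reliability $\nu$ is acceptable, nearly optimal error becomes attainable below a threshold value of $b$. This value is $\nu/(\nu-1)$ for $F_7$ and $F_3$. For $F_8$ and $F_4$, under the Unique Games Conjecture, it is $2$ at $\nu=2$ and the golden ratio at $\nu=3$.

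For $\nu\ge4$, we have not determined the exact threshold for $F_8$, although Theorems 8(i) and 9(ii) place it at $1+\Theta(1/\nu)$. The behavior exactly at the thresholds, and the factor $\mathrm e$ between the bounds of Theorem 9, also remain open.
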